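# Sample Complexity of Shallow Quadratic Networks with Teachers of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-hidden-layer network with quadratic activation and width $m\ge d$, trained on $n$ Gaussian inputs in dimension $d$. The labels come from a teacher whose hidden units span $r$ dimensions. For every $1\le r\le d$ we locate the number of samples at which the teacher becomes the only minimizer of the empirical loss. It equals an explicit quantity $n_c(d,r)$ up to an error $O(d\log 2r)$, and both sides of the transition hold with probability $1-O(1/d)$. For narrow teachers this gives $3r+O(\log 2r)$ samples per dimension, in place of the value $r+1$ proposed by Sarao Mannelli, Vanden-Eijnden and Zdeborová. Above the threshold gradient flow recovers the teacher. Below it, minimizing the loss with weight decay does not. The proof rests on an escape theorem for rank-one constraints that applies to nonconvex cones.

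## 1 Introduction

An over-parametrized neural network can usually fit its training set in many ways, and most of these fits predict poorly. As samples are added the set of perfect fits shrinks, until it may contain only the function that produced the labels. From then on, any algorithm that reaches zero training loss also generalizes perfectly.

Sarao Mannelli, Vanden-Eijnden and Zdeborová [1] asked when this happens for shallow networks with quadratic activation. Their main theorem concerns a teacher with one hidden unit. It asserts that, as $d\to\infty$, the minimizer is not unique if $n/d\le2$ and is unique with positive probability if $n/d>2$. For a teacher with $m^*\le d$ units they proposed, by counting constraints, the threshold
$$d(m^*+1)-\tfrac12m^*(m^*+1).\tag{1}$$

**Main contributions:** We treat the same model with a teacher of any width, which may depend on $d$ in any way.

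- We prove a nonasymptotic threshold with error $O(d\log 2r)$. The relative error is $O(r^{-1}\log 2r)$, so the transition is sharp whenever $r\to\infty$, however slowly. For $r$ proportional to $d$, a threshold of order $d^2$ is located within $O(d\log d)$.
- We show that (1) is too small for $C\le r\le d-C\sqrt{d\log d}$. For $1\ll r\ll d$ it is off by a factor of three.
- We show that the interpolator of least weight norm has the same threshold, and that gradient flow succeeds above it.
- We prove that $8rd+O(d\log 2r)$ samples identify all teachers of rank at most $r$ simultaneously.

Sec. 2 sets up the problem and Sec. 3 states the threshold. Sec. 4 gives the underlying result on cones, and Sec. 5 turns to training. The proofs are in the appendix.

**Related works:** For $r=d$ the threshold is $d(d+1)/2$ [2]. For smaller $r$, order $rd$ rank-one measurements are known to suffice [3, 4]. For *fixed* $r$, Abbasi, Salehi and Hassibi [5] state a universality theorem from which they derive the threshold $3rd$ for trace minimization. At $r=1$ this conflicts with the value $2d$ in [1]. We use neither statement, and our error term is too large to decide the case $r=1$.

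For $r$ proportional to $d$, Erba et al. [6] compute the limiting test error under weight decay and extract a perfect-recovery threshold at leading order $d^2$. They also argue against (1). Their activation is centered, which hides the trace of the weight matrix, and in their model uniqueness comes strictly later than recovery. We find that the two coincide in the uncentered model of [1]. Martin, Biroli and Bach [7] study gradient flow in the same proportional regime.

When the measurement matrices are dense and Gaussian, convex recovery thresholds are given by the statistical dimension [8, 9]. Our curve $n_c$ is the one known there for trace minimization [10]. The universality theorem of [11] needs independent entries, which rank-one matrices lack. Sharp leading-order thresholds with rank-one constraints were recently proved for ellipsoid fitting [12, 13, 14], where $n$ is of order $d^2$. Here we cover the whole range from $n\asymp d$ to $n\asymp d^2$, with an error nearly linear in $d$.

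Several tools are borrowed. Following a potential one sample at a time is in the spirit of [15]. The second-moment bound for a spiked Gaussian matrix is standard [16]. The comparison of Bingham and angular Gaussian laws comes from [17], and the last $O(d)$ samples are handled by the small-ball method [18].

## 2 Problem formulation

The teacher and the student compute $x^TA^*x$ and $x^TAx$, where
$$A^*=\frac1{m^*}\sum_{i=1}^{m^*}w_i^*(w_i^*)^T,\qquad A=\frac1m\sum_{j=1}^m w_jw_j^T .$$
The teacher is deterministic and $r=\operatorname{rank}A^*\ge1$. Since $m\ge d$, the student ranges over all $A\succeq0$. Given independent $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, the empirical loss and its set of minimizers are
$$E_n(A)=\frac1{2n}\sum_{k=1}^n\big(x_k^T(A-A^*)x_k\big)^2,\qquad \mathcal M_{n,d}=\{A\succeq0:E_n(A)=0\}.$$
Rescaling the inputs does not change $\mathcal M_{n,d}$. When studying this set, we therefore take $x,x_1,x_2,\dots$ uniform on the sphere of radius $\sqrt d$.

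We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $[M]_\circ$ for the traceless part of $M$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $\mathcal E$ be the Euclidean space of pairs $h=(h_0,h_\circ)$, with $h_0\in\mathbb R$ and $h_\circ$ symmetric and traceless. Its dimension is $N=d(d+1)/2$. With $\beta^2=(d+2)/(2d)$, we identify $h$ with a symmetric matrix $H$, and attach a vector $X\in\mathcal E$ to each input:
$$H=\frac{h_0}dI+\beta h_\circ,\qquad X=\big(1,\beta(xx^T-I)\big).$$
Since $\mathbb E(x^THx)^2=\frac d{d+2}\big((\operatorname{tr}H)^2+2\|H\|_F^2\big)$, we have
$$x^THx=\langle X,h\rangle,\qquad \mathbb E\langle X,h\rangle^2=|h|^2,\qquad |X|^2=N.\tag{2}$$
We also use the norm
$$|h|_\sharp=|h_0|+\|h_\circ\|\le\sqrt2\,|h| .$$
Note that $\|H\|_F\le|h|$ and $\|H\|\le|h|_\sharp$. The directions unseen by the data form the subspace
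$$\mathcal N_n=\{h:\langle X_k,h\rangle=0\text{ for all }k\le n\}.$$

## 3 Geometry of the Minimizers and Sample Complexity Threshold

Let $\varrho(dy)=(2\pi)^{-1}\sqrt{4-y^2}\,dy$ be the semicircle law on $[-2,2]$, and set
$$n_c(d,r)=rd-\frac{r^2}2+\frac{d-r}2\,\min_{\vartheta\ge0}\Big\{r\vartheta^2+(d-r)\int(y-\vartheta)_+^2\,\varrho(dy)\Big\}.\tag{3}$$

**Theorem 3.1 (Teacher of any width).** *There is an absolute constant $C$ such that, for all $1\le r\le d$ and every teacher of rank $r$, each of the following holds with probability at least $1-C/d$.*

*(a) If $n\ge n_c(d,r)+Cd\log 2r$, then $\mathcal M_{n,d}=\{A^*\}$.*

*(b) If $n\le n_c(d,r)-Cd\log 2r$, then $\mathcal M_{n,d}$ contains a positive definite matrix $A$ with $\operatorname{tr}A<\operatorname{tr}A^*$.*

Thus, below the threshold, some student fits the data exactly with a smaller weight norm than the teacher. The theorem is proved in Appendix A.4.

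Taking $\vartheta=2$ in (3) gives $n_c\le3rd$. When $r/d\to0$ the minimizing $\vartheta$ tends to $2$, so $n_c\sim3rd$. In particular, for fixed $r$ and $d\to\infty$, the transition takes place within
$$n/d=3r+O(\log 2r).$$
The first two terms of (3) agree with (1) up to $O(d)$. The third is at least $c(d-r)\min(r,d-r)$, which gives the range announced above where (1) fails. We do not know whether the logarithm in the theorem can be removed.

The method also covers teachers chosen after seeing the inputs. The constant in the next statement is not claimed to be optimal.

**Corollary 3.2.** *If $n\ge8rd+Cd\log 2r$, then with probability at least $1-C/d$ we have $\mathcal M_{n,d}=\{A^*\}$ simultaneously for all teachers of rank at most $r$.*

## 4 Cutting a Cone with Rank-One Constraints

Let $g=(g_0,Y)$ be a standard Gaussian vector in $\mathcal E$, independent of the data. For a closed cone $K\subset\mathcal E$ define
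$$\delta_\pm(K)=\mathbb E\max_{h\in K}\Big\{2\langle g,h\rangle-|h|^2\pm\tfrac14|h|_\sharp^2\Big\}.\tag{4}$$
Without the last term this is the statistical dimension of $K$. That term accounts for directions $h$ in which $x^THx$ is far from a centered Gaussian.

**Theorem 4.1.** *Let $K$ be a closed cone and $\delta_\pm=\delta_\pm(K)$. Each of the following holds with probability at least $1-C/d$.*

*(a) If $n\ge\delta_++Cd\log(2+\delta_+/d)$, then $K\cap\mathcal N_n=\{0\}$.*

*(b) Suppose that $K$ is convex and that $|h|_\sharp\le a_*|h|$ on $K$, where $0<a_*\le\sqrt2$. Let $\sigma(x)$ be either identically zero or almost surely positive, and put $W=2+d\min(1,\|\sigma^{-2}\|_{L^{24}})$. If*
$$n\le\delta_--Cd\big[\log(2+\delta_-/d)+\log W+a_*^2\log^2W\big],$$
*then some unit vector $h\in K$ satisfies*
$$\sum_{k\le n}\frac{\langle X_k,h\rangle^2}{\sigma(x_k)^2}\le\frac{2\delta_-}d .$$
*When $\sigma\equiv0$, we have $W=2+d$ and the conclusion means that $h\in\mathcal N_n$.*

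The proof shows that each sample lowers a suitable dimension by about one. Call a set $B\subset\mathcal E$ *admissible* if it is compact, contains $0$, and lies in the centered ball of radius $2$. Put
$$R(g)=\max_{u\in B}\langle g,u\rangle,\qquad\delta(B)=\mathbb ER(g)^2 .$$
The maximizer $u(g)=\nabla R(g)$ is unique almost everywhere. For the convex function $f(s)=R(g+sX)^2$ and $s_0=c_0/\sqrt d$, define
$$\Delta=f(0)-\min_{|s|\le s_0}f(s),\qquad\Lambda=\sup\big(\{0\}\cup\{|s|:sf'(s)<0\}\big).$$

**Lemma 4.2 (One sample).** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $B$ be admissible with $\delta=\delta(B)\ge C_0d$, and put $\eta=\sqrt{d/\delta}$. Then*
$$\big|\mathbb E\Delta-\mathbb E|u(g)|^2\big|\le C\eta\,\mathbb E|u(g)|_\sharp+C\eta^2,\qquad\mathbb E\Delta^6\le C.\tag{5}$$
*If $|u|_\sharp\le a_*|u|$ on $B$, then for $0<s\le s_0$,*
$$\mathbb P(\Lambda>s)\le C\exp\big(-c\min(s^2\delta,\ s\sqrt\delta/a_*)\big).\tag{6}$$

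The lemma comes from viewing $g+sX$ as a noisy observation of $x$. The posterior of $x$ is close to a normalized Gaussian, and the first-order errors at $s$ and $-s$ nearly cancel. What remains is the term $\eta\,\mathbb E|u|_\sharp$, which the correction in (4) absorbs. The errors $\eta^2=d/\delta$ then add up to $d$ times a logarithm.

## 5 Gradient Descent and Weight Decay on the Empirical Loss

Weight decay adds $\lambda m^{-1}\sum_j|w_j|^2=\lambda\operatorname{tr}A$ to the loss. Theorem 3.1 has the following consequence, proved in Appendix A.5.

**Corollary 5.1.** *Let $m\ge d$. On the event of Theorem 3.1(a), gradient flow on the weights satisfies $A(t)\to A^*$ for Lebesgue-almost every initialization. On the event of Theorem 3.1(b), the minimizers of $E_n(A)+\lambda\operatorname{tr}A$ over $A\succeq0$ stay at a positive distance from $A^*$, uniformly in $\lambda>0$.*

## A Proofs and Technical Lemmas

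We may assume that $d$ is large. Throughout, $z\sim\mathcal N(0,I_d)$. In law $z^THz=(|z|^2/d)\,x^THx$, with independent factors. Together with Gaussian hypercontractivity, this gives
$$\mathbb E(z^THz)_+=\mathbb E(x^THx)_+,\quad \mathbb E(z^THz)^2=(1+\tfrac2d)|h|^2,\quad \|x^THx\|_{L^p}\le\|z^THz\|_{L^p}\le C_p|h|.\tag{A.1}$$
We also use Bernstein's inequality,
$$\mathbb P\big(|z^TMz-\operatorname{tr}M|\ge y\big)\le2\exp\big(-c\min(y^2/\|M\|_F^2,\ y/\|M\|)\big).\tag{A.2}$$

### A.1 Two Gaussian lemmas

**Lemma A.1.** *Let $B$ be admissible and $\xi$ a standard Gaussian vector. If $V$ is an $L$-Lipschitz map into $\mathcal E$ with $\mathbb EV(\xi)=0$, then $\mathbb ER(V(\xi))\le\frac\pi2L\sqrt{\delta(B)}$.*

*Proof.* The Maurey–Pisier inequality [19] states that $\mathbb E\Phi(V(\xi))\le\mathbb E\Phi(\frac\pi2DV(\xi)\xi')$ for convex $\Phi$, where $\xi'$ is an independent copy of $\xi$. Take $\Phi=R$. Given $\xi$, the vector $DV(\xi)\xi'$ is centered Gaussian with covariance at most $L^2I$. By Jensen's inequality the right side is at most $\frac\pi2L\,\mathbb ER(g)$. $\square$

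For $y\in\mathbb R$ and symmetric $M$, define
$$\Gamma(y,M)=\mathbb E(y+z^TMz-\operatorname{tr}M)_+,\qquad\Gamma^{\rm odd}(y,M)=\Gamma(y,M)-\Gamma(y,-M).$$
Derivatives are taken in $(y,M)$, with the Frobenius norm on $M$.

**Lemma A.2.** *If $\|M\|\le\frac18$ and $\frac12\le\|M\|_F\le2$, then the first and second derivatives of $\Gamma$ are bounded by $Ce^y$, and $|\nabla\Gamma^{\rm odd}|\le Ce^y\|M\|$.*

*Proof.* Put $\lambda=1+i\theta$. The inversion formula $y_+=\frac1{2\pi}\int_{\mathbb R}e^{\lambda y}\lambda^{-2}d\theta$ gives
$$\Gamma(y,M)=\frac1{2\pi}\int_{\mathbb R}e^{\lambda y+\ell(M)}\,\frac{d\theta}{\lambda^2},\qquad\ell(M)=-\lambda\operatorname{tr}M-\tfrac12\operatorname{tr}\log(I-2\lambda M).$$
Let $\mu_j$ be the eigenvalues of $M$. By concavity, $\log(1+\theta^2\mu_j^2)\ge64\mu_j^2\log(1+\theta^2/64)$. Hence
$$|e^{\ell(M)}|\le C\prod_j(1+\theta^2\mu_j^2)^{-1/4}\le C(1+\theta^2/64)^{-4}\le C|\lambda|^{-8}.$$
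We have $\|(I\pm2\lambda M)^{-1}\|\le4/3$ and
$$\nabla\ell(M)=\lambda\big((I-2\lambda M)^{-1}-I\big)=2\lambda^2M(I-2\lambda M)^{-1}.$$
So the first two derivatives of $\ell$ are $O(|\lambda|^2)$. Differentiating under the integral proves the first claim.

Next,
$$\nabla\ell(M)+\nabla\ell(-M)=8\lambda^3M^2(I-4\lambda^2M^2)^{-1}$$
has Frobenius norm $O(|\lambda|^3\|M\|)$. Integrating along the segment from $0$ to $M$ gives the same bound for $|\ell(M)-\ell(-M)|$. Using $|e^p-e^q|\le|p-q|\max(|e^p|,|e^q|)$, we find that $e^{\ell(M)}-e^{\ell(-M)}$ and its gradient are $O(|\lambda|^{-3}\|M\|)$. The second claim follows. $\square$

### A.2 Proof of Lemma 4.2

Since $\delta\le4N\le4d^2$, both $1/d$ and $\delta^{-1/2}$ are $O(\eta^2)$. In Steps 1–4 the constants do not depend on $c_0$ and $C_0$, once $c_0$ is small and $C_0$ is large. These two are fixed at the end of Step 4.

**Step 1: an exact formula.** By convexity,
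$$\Delta=\sum_\pm\int_0^{s_0}(\mp f'(\pm s))_+\,ds,$$
and for each $s$, almost surely $f'(s)=2R(g+sX)\langle X,u(g+sX)\rangle$. Shifting the Gaussian variable and using $|X|^2=N$, we have for every $\varphi\ge0$
$$\mathbb E\varphi(g+sX,x)=\mathbb E_g\Big[L_s\int\varphi(g,x)\,\mu_s(dx)\Big].\tag{A.3}$$
Here $L_s=\mathbb E_xe^{s\langle g,X\rangle-s^2N/2}$, and $\mu_s$ is the law on the sphere with density proportional to $e^{\beta s\,x^TYx}$. Writing $R=R(g)$ and $u=u(g)$, we obtain
$$\mathbb E\Delta=\sum_\pm\int_0^{s_0}\mathbb E_g[L_{\pm s}I_\pm]\,ds,\qquad I_\pm=2R\int(\mp\langle X,u\rangle)_+\,d\mu_{\pm s}.\tag{A.4}$$

For an independent copy $X'$, the variable $\langle X,X'\rangle=1+\beta^2((x\cdot x')^2-d)$ has mean $1$ and subexponential norm $O(d)$. Thus
$$\mathbb EL_s^2=\mathbb Ee^{s^2\langle X,X'\rangle}\le1+s^2+Cs^4d^2\qquad(|s|\le s_0).$$
Since $\mathbb EL_s=1$,
$$\|L_s-1\|_{L^2}\le C(|s|+s^2d).\tag{A.5}$$

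**Step 2: typical $g$.** Let $\mathcal G$ be the event on which $|g_0|\le\sqrt d$, $\|Y\|\le3\sqrt d$, $\frac12\sqrt\delta\le R\le2\sqrt\delta$, and
$$|\operatorname{tr}(u_\circ Y^j)|\le(24\sqrt d)^{j-1}\sqrt\delta\quad\text{for all }j\ge2.\tag{A.6}$$
We claim that $\mathbb P(\mathcal G^c)\le Ce^{-cd}$. The first three conditions follow from Gaussian concentration, since $R$ is $2$-Lipschitz and $\mathbb E\lambda_{\max}(Y)\le\sqrt{2d}$.

For (A.6), let $\bar Y$ be $Y$ with its eigenvalues clipped to $[-3\sqrt d,3\sqrt d]$, and let $V_j=(0,[\bar Y^j]_\circ)$. This is a Lipschitz function of $g$, with constant $\kappa_j=j(3\sqrt d)^{j-1}$. Its mean is zero by orthogonal invariance. Lemma A.1 and concentration give
$$\mathbb P\big(R(\pm V_j)>(2+j)\kappa_j\sqrt\delta\big)\le e^{-j^2\delta/8}.$$
Since $u\in B$ and $j(j+2)\le8^{j-1}$, a union bound proves the claim.

In Steps 3–5 we fix $g\in\mathcal G$ and $0<s\le s_0$. Let $H$ be the matrix of $u/|u|$, and put
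$$a=\frac{|u|_\sharp}{|u|},\qquad t=\frac{sR}{|u|},\qquad\epsilon=s\sqrt d .$$
Then $t\ge s\sqrt\delta/4$, $\epsilon\le\min(c_0,4\eta t)$, and $s\le C\eta^2t$.

**Step 3: from $\mu_{\pm s}$ to a Gaussian.** For $\gamma\in[1,2]$ let $S=(I\mp2\beta sY/\gamma)^{-1}$. Since $\operatorname{tr}Y=0$, we have $1\le d^{-1}\operatorname{tr}S\le1+C\epsilon^2$. By continuity there is $\gamma=\gamma_\pm\in[1,1+C\epsilon^2]$ for which $S=S_\pm$ has trace $\gamma d$.

Put $\Sigma=S/\gamma$. Then $\operatorname{tr}\Sigma=d$, $\|\Sigma-I\|\le C\epsilon$, and $\mu_{\pm s}$ has density proportional to $\exp(-\frac12x^T\Sigma^{-1}x)$.

Let $v$ be uniform on the sphere, $\omega=v^T\Sigma v/d\in[\frac12,2]$, and $\tilde x=\Sigma^{1/2}v/\sqrt\omega$. The vector $\tilde x$ has the law of a normalized $\mathcal N(0,\Sigma)$ vector, so its density is proportional to $(x^T\Sigma^{-1}x)^{-d/2}$. As $\tilde x^T\Sigma^{-1}\tilde x=d/\omega$, it follows that
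$$\int\varphi\,d\mu_{\pm s}=\frac{\mathbb E[w\,\varphi(\tilde x)]}{\mathbb Ew},\qquad w=\exp\Big(-\frac d2\Big(\frac1\omega-1+\log\omega\Big)\Big).$$
By (A.1), $\|\omega-1\|_{L^4}\le C\|\Sigma-I\|_F/d\le Cs$. Also $0\le1-w\le Cd(\omega-1)^2$. Hence $\|1-w\|_{L^2}\le C\epsilon^2$ and $\mathbb Ew\ge\frac12$.

Define $M_\pm=S_\pm^{1/2}HS_\pm^{1/2}$, so that $\tilde x^TH\tilde x=v^TM_\pm v/(\gamma\omega)$. The factor $w/(\gamma\omega\,\mathbb Ew)$ differs from $1$ by $O(\epsilon^2+s)$ in $L^2$. Passing from $v$ to $z$ by homogeneity, we get
$$I_\pm=2R|u|\Big(\mathbb E(\mp z^TM_\pm z)_++O\big(\eta^2(1+t^2)\big)\,\|(\mp z^TM_\pm z)_+\|_{L^2}\Big),\tag{A.7}$$
$$\mu_{\pm s}(\mp\langle X,u\rangle>0)\le2\,\mathbb P(\mp z^TM_\pm z>0).\tag{A.8}$$

**Step 4: expansion of $M_\pm$.** In operator norm, $S_\pm^{1/2}=I\pm\beta sY+O(\epsilon^2)$. With $H'=\beta s(YH+HY)$, this gives
$$\|M_\pm-H\mp H'\|_F\le C\epsilon^2,\qquad\|H'\|_F\le C\epsilon,\qquad\|M_\pm\|\le2a.\tag{A.9}$$
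For the trace we expand the resolvent:
$$\operatorname{tr}M_\pm=\gamma_\pm\operatorname{tr}H+\frac\beta{|u|}\sum_{j\ge1}\Big(\frac{\pm2\beta s}{\gamma_\pm}\Big)^j\operatorname{tr}(u_\circ Y^j).$$
We estimate the terms in turn.

- Since $|\operatorname{tr}H|\le a$, the first term is $\operatorname{tr}H+O(\epsilon^2)$. Moreover $\epsilon^2\le4\eta\epsilon t\le2t(\eta^2+\epsilon^2)$.
- We have $\operatorname{tr}(u_\circ Y)=R-g_0u_0=R(1+O(a\eta))$ and $2\beta^2=1+2/d$. So the term $j=1$ is $\pm t+O(t(a\eta+\eta^2+\epsilon^2))$.
- By (A.6), the terms $j\ge2$ sum to $b+O(t\epsilon^2)$, where $b=4\beta^3s^2\operatorname{tr}(u_\circ Y^2)/|u|$. This number is the same for both signs, and $|b|\le C\epsilon t$.

Therefore
$$\operatorname{tr}M_\pm=\operatorname{tr}H\pm t+b+O\big(t(a\eta+\eta^2+\epsilon^2)\big).\tag{A.10}$$
Now fix $c_0$ and $C_0$ so that $|\operatorname{tr}M_\pm-\operatorname{tr}H\mp t|\le t/2$ and $\|M_\pm-H\|_F\le1/10$. Then $\mp\operatorname{tr}M_\pm\le\sqrt2-t/2$, and (A.2) yields
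$$\mathbb P(\mp z^TM_\pm z>0)\le Ce^{-c\min(t^2,\,t/a)},\qquad\|(\mp z^TM_\pm z)_+\|_{L^2}\le Ce^{-ct}.\tag{A.11}$$

**Step 5: cancellation between the two signs.** We claim that
$$\sum_\pm\mathbb E(\mp z^TM_\pm z)_+=\mathbb E(|z^THz|-t)_++O\big((a\eta+\eta^2)e^{-ct}\big).\tag{A.12}$$
The left side is $\sum_\pm\Gamma(\mp\operatorname{tr}M_\pm,\mp M_\pm)$. The main term on the right is $\sum_\pm\Gamma(\mp\operatorname{tr}H-t,\mp H)$. By (A.9) and (A.10), the corresponding arguments differ by
$$(\mp b,-H')+O\big((a\eta+\eta^2)(1+t^3)\big),\qquad\text{where }|b|+\|H'\|_F\le C\eta(1+t^2).$$

Suppose first that $a>1/16$. For any two random variables,
$$|\mathbb EU_+-\mathbb EU'_+|\le\|U-U'\|_{L^2}\big(\mathbb P(U>0)+\mathbb P(U'>0)\big)^{1/2}.$$
With (A.2), this bounds the error by $C\eta e^{-ct}$, which suffices.

Suppose now that $a\le1/16$. Then $0.7\le\|H\|_F\le1$, so Lemma A.2 applies along both segments joining the arguments, and on them $y\le\sqrt2-t/2$. By Taylor's formula the difference of the two sums equals
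$$\nabla\Gamma(-\operatorname{tr}H-t,-H)\cdot(-b,-H')+\nabla\Gamma(\operatorname{tr}H-t,H)\cdot(b,-H'),$$
up to the error allowed in (A.12). Replacing $\operatorname{tr}H$ by $0$ in the first arguments costs $O(a\eta e^{-ct})$. What remains is exactly $\nabla\Gamma^{\rm odd}(-t,H)\cdot(b,-H')$, which is $O(a\eta e^{-ct})$ by Lemma A.2. This proves (A.12).

**Step 6: integration.** We always have $I_\pm\le CdR$. By Hölder's inequality and (A.5), the event $\mathcal G^c$ contributes $O(e^{-cd})=O(\eta^2)$ to (A.4).

On $\mathcal G$, (A.7) and (A.11) give $I_\pm\le C\sqrt\delta\,e^{-cs\sqrt\delta}$. Replacing $L_{\pm s}$ by $1$ therefore costs at most
$$C\int_0^\infty\sqrt\delta\,e^{-cs\sqrt\delta}(s+s^2d)\,ds\le C\eta^2 .$$
For fixed $g\in\mathcal G$ we have $R|u|\,ds=|u|^2dt$, and $s=s_0$ corresponds to $t\ge c_0/(4\eta)$. The integral in $t$ may thus be extended to infinity at a cost $O(\eta^2)$. By (A.7) and (A.12),
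$$\int_0^{s_0}(I_++I_-)\,ds=|u|^2\Big(2\int_0^\infty\mathbb E(|z^THz|-t)_+\,dt+O(a\eta+\eta^2)\Big).$$
The first term in the bracket is $\mathbb E(z^THz)^2=1+2/d$. Since $a|u|^2\le2|u|_\sharp$, the first bound in (5) follows.

If $\Lambda>s$, then $f'(s)<0$ or $f'(-s)>0$. Hence (A.3), (A.8) and (A.11) give (6), up to an extra term $Ce^{-cd}$ from $\mathcal G^c$. That term is absorbed because $s^2\delta\le4d$.

Finally, convexity gives $\Delta\le|f'(0)|\min(\Lambda,s_0)$, and (A.1) gives
$$\|f'(0)\|_{L^p}\le C_p\sqrt\delta.\tag{A.13}$$
By (6) with $a_*=\sqrt2$, we have $\|\min(\Lambda,s_0)\|_{L^{12}}\le C/\sqrt\delta$. Thus $\mathbb E\Delta^6\le C$. $\square$

### A.3 Proof of Theorem 4.1

In both parts we build decreasing admissible sets $B_k$, depending on $x_1,\dots,x_k$. Let $R_k$ be their support functions and $\delta_k=\delta(B_k)$. We write $\mathbb E_{k-1}$ for expectation given the first $k-1$ samples.

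Put $\Xi=d\log(2+\delta_0/d)$. Treating $\delta_0\le d^{3/2}$ and $d^{3/2}<\delta_0\le4d^2$ separately shows that
$$\frac{\Xi^2}{\delta_0+\sqrt d\,\Xi}\ge c\log^2d.\tag{A.14}$$

**Part (a).** Let
$$B_k=\{u\in K\cap\mathcal N_k:\ |u|^2-\tfrac14|u|_\sharp^2\le1\}.$$
Optimizing over the length of $h$ in (4) shows that $\delta_0=\delta_+$. For every $s$ we have $R_k(g)\le R_{k-1}(g+sX_k)$. So $\delta_{k-1}-\delta_k\ge\mathbb E_g\Delta$, where $\Delta$ is formed from $B_{k-1}$ and $x_k$.

Suppose $\delta_{k-1}\ge C_0d$. Then $R_{k-1}(g)>0$ except with probability $Ce^{-cd}$, and in that case the maximizer satisfies $|u|^2=1+\frac14|u|_\sharp^2$. Since $\frac14y^2-C\eta y\ge-C^2\eta^2$, Lemma 4.2 gives
$$\mathbb E_{k-1}\Delta\ge1-Cd/\delta_{k-1}.$$

Take a large constant $C_1\ge C_0$ and set $\Phi(y)=y+2C_1d\log(1+y/d)$. Define $\xi_k=\Phi'(\delta_{k-1})\,\mathbb E_g\Delta$ if $\delta_{k-1}\ge C_1d$, and $\xi_k=1$ otherwise. Then $\xi_k\ge0$, $\mathbb E_{k-1}\xi_k\ge1$ and $\mathbb E_{k-1}\xi_k^2\le C$. Consequently
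$$\mathbb E_{k-1}e^{-\lambda\xi_k}\le e^{-\lambda+C\lambda^2}\qquad(\lambda\ge0).$$

Let $n_1=\lceil\Phi(\delta_0)+\Xi\rceil$. If $\delta_{n_1}\ge C_1d$, concavity of $\Phi$ gives $\sum_{k\le n_1}\xi_k\le\Phi(\delta_0)\le n_1-\Xi$. By Chernoff's bound and (A.14), this has probability at most $e^{-c\Xi^2/n_1}\le C/d$.

It remains to remove the cone that is left when $\delta_{n_1}<C_1d$. Let $T\subset B_{n_1}$ be the set of unit vectors of $K\cap\mathcal N_{n_1}$, which we may assume nonempty. Represent the next $n_2\ge d$ inputs by Gaussian vectors $z_k$, the rows of a matrix $\mathbf Z$. Put $\psi(y)=\min(|y|,1)$.

By (A.1) and the Paley–Zygmund inequality, $\mathbb E\psi(z^THz)\ge c_1>0$ for $h\in T$. Symmetrization and contraction, with random signs $\varepsilon_k$, give
$$\mathbb E\sup_{h\in T}\sum_k\big(\mathbb E\psi(z^THz)-\psi(z_k^THz_k)\big)\le2\,\mathbb ER_{n_1}\Big(\sum_k\frac{\varepsilon_k|z_k|^2}d,\ \beta[\mathbf Z^T\operatorname{diag}(\varepsilon)\mathbf Z]_\circ\Big).$$
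The first coordinate contributes $O(\sqrt{n_2})$. In the second, clip the singular values of $\mathbf Z$ at $3\sqrt{n_2}$. This alters $\mathbf Z$ with probability at most $e^{-n_2/2}$, and the expectation by $O(1)$. For fixed signs, the clipped expression is a $6\sqrt{n_2}$-Lipschitz function of $\mathbf Z$, with mean zero by orthogonal invariance.

By Lemma A.1 the right side is at most $C\sqrt{n_2d}$. This is below $c_1n_2/2$ when $n_2$ is a large constant multiple of $d$. By the bounded differences inequality, the supremum is less than $c_1n_2$ with probability $1-e^{-cd}$. On that event no $h\in T$ satisfies all the new constraints. Since $n_1+n_2\le\delta_++C\Xi$, part (a) follows.

**Part (b).** Define $\Psi_k=+\infty$ outside $K$, and on $K$
$$\Psi_k(h)=|h|^2+\tfrac14|h|_\sharp^2+\sum_{j\le k}\frac{\langle X_j,h\rangle^2}{\sigma(x_j)^2},$$
with the conventions $0/0=0$ and $y/0=+\infty$ for $y>0$. Let $B_k=\{\Psi_k\le1\}$, so that $\delta_0=\delta_-$.

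The function $\Psi_k/2$ is closed and convex, and its conjugate is $R_k^2/2$. It follows that
$$R_k(g)^2=\inf_{s\in\mathbb R}\{f(s)+\sigma(x_k)^2s^2\},\qquad f(s)=R_{k-1}(g+sX_k)^2.$$
Indeed, after division by two, both sides are finite convex functions of $g$ with conjugate $\Psi_k/2$.

If $\Lambda\le s_0$, then $f$ attains its infimum in $[-s_0,s_0]$. In all cases $f\ge0$ and $f(s)\ge f(0)+sf'(0)$. Hence
$$0\le R_{k-1}^2-R_k^2\le\Delta+\mathbf 1_{\{\Lambda>s_0\}}\min\Big(R_{k-1}^2,\frac{f'(0)^2}{4\sigma(x_k)^2}\Big).\tag{A.15}$$

Put $\underline\delta=C_2d(\log W+a_*^2\log^2W)$ with $C_2$ large. Suppose $\delta_{k-1}\ge\underline\delta$, and let $\eta^2=d/\delta_{k-1}$. By (A.13) and Hölder's inequality, the minimum in (A.15) has $L^{12}$ norm at most $CW\eta^{-2}$. By (6), the last term of (A.15) then has $L^6$ norm at most
$$CW\eta^{-2}\exp\big(-c\min(\eta^{-2},(a_*\eta)^{-1})\big)\le C\eta^2 .$$
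Here one half of the exponent absorbs $W$ and the other half absorbs $\eta^{-4}$.

On $B_{k-1}$ we have $|u|^2\le1-\frac14|u|_\sharp^2$. Lemma 4.2 therefore shows that $D_k=\delta_{k-1}-\delta_k\ge0$ satisfies
$$\mathbb E_{k-1}D_k\le1+Cd/\delta_{k-1},\qquad\mathbb E_{k-1}D_k^6\le C\qquad\text{whenever }\delta_{k-1}\ge\underline\delta .$$

Let $D_k'=\min(D_k,\sqrt d)\,\mathbf 1_{\{\delta_{k-1}\ge\underline\delta\}}$. Outside an event of probability $Cn/d^3\le C/d$, we have $D_k'=D_k$ for all $k\le n$ with $\delta_{k-1}\ge\underline\delta$. By Freedman's inequality and (A.14), outside a further event of probability $C/d$,
$$\sum_{j\le k}(D_j'-\mathbb E_{j-1}D_j')\le\Xi\qquad\text{for all }k\le n.$$

On the remaining event we show by induction that $\delta_k\ge\underline\delta+n-k$ for $k\le n$. This holds at $k=0$. If it holds before step $k$, then
$$\delta_k\ge\delta_0-k-\Xi-\sum_{j<k}\frac{Cd}{d+n-j}\ge\delta_0-k-C\Xi\ge\underline\delta+n-k,$$
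by the hypothesis on $n$. In particular $\delta_n\ge d$.

Finally let $\rho=\max_{u\in B_n}|u|$. Since $\Psi_0(u)\le\frac32|u|^2$ on $K$, we have $B_n\subset\sqrt2\rho B_0$, and so $d\le2\rho^2\delta_0$. A vector of length $\rho$ in $B_n$, once normalized, satisfies $\Psi_n(h)\le2\delta_0/d$. $\square$

### A.4 Proof of Theorem 3.1

By rotation invariance, assume that the range of $A^*$ is spanned by the first $r$ coordinates. Let $P$ be the projection on it, and write matrices in the corresponding $2\times2$ block form.

**The role of $n_c$.** Let $G$ be a standard Gaussian symmetric matrix for the Frobenius inner product, and take $Y=[G]_\circ$. For $\tau\in\mathbb R$, let $Z$ be the matrix $G-\tau I$ with its $22$ block replaced by the positive part $(G_{22}-\tau I)_+$. Then
$$J(\tau):=\mathbb E\|Z\|_F^2=rd-\frac{r(r-1)}2+r\tau^2+\mathbb E\operatorname{tr}(G_{22}-\tau I)_+^2 .$$
This function is strictly convex, with $J'(\tau)=-2\,\mathbb E\operatorname{tr}Z$ and $J'(0)\le0$. Its minimizer is therefore nonnegative.

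Suppose $k=d-r\ge1$. By [20], the expected spectral distribution of the GOE matrix $G_{22}/\sqrt{k/2}$ is within $C/k$ of $\varrho$ in Kolmogorov distance. By Gaussian concentration, its mass above $y\ge3$ is at most $e^{-k(y-2)^2/4}$. Integrating by parts, uniformly in $\tau=\vartheta\sqrt{k/2}\ge0$,
$$\mathbb E\operatorname{tr}(G_{22}-\tau I)_+^2=\frac{k^2}2\int(y-\vartheta)_+^2\,\varrho(dy)+O(k).$$
Thus $\min J=n_c+O(d)$, which also holds when $r=d$.

From now on $\tau$ is the minimizer. Then $r\tau^2\le J(\tau)\le Crd$ and $\mathbb E\operatorname{tr}Z=0$. Since $\operatorname{tr}Z$ is a $\sqrt d$-Lipschitz function of $G$, the Poincaré inequality bounds its variance by $d$. In summary,
$$\mathbb E\|Z\|_F^2=n_c+O(d),\qquad\mathbb E(\|G\|+\tau)^2\le Cd,\qquad\mathbb E(\operatorname{tr}Z)^2\le d.\tag{A.16}$$
The matrix $U=G-\tau I-Z$ is negative semidefinite, supported on the $22$ block, and orthogonal to $Z$. Both $\|U\|$ and $\|Z\|$ are at most $2(\|G\|+\tau)$.

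**Part (a).** Let $K=\{h:H_{22}\succeq0\}$. If $A\in\mathcal M_{n,d}$, then $A-A^*$ lies in $K\cap\mathcal N_n$. For $h\in K$ we have $\operatorname{tr}(UH)\le0$, which can be written as
$$\langle g,h\rangle\le\langle\bar g,h\rangle,\qquad\bar g=\Big(g_0-\frac{\operatorname{tr}U}{\beta d},\ [Z]_\circ\Big).$$
Also $\frac14|h|_\sharp^2\le\frac12|\bar g|_\sharp^2+|h-\bar g|^2$. Therefore
$$2\langle g,h\rangle-|h|^2+\tfrac14|h|_\sharp^2\le|\bar g|^2+\tfrac12|\bar g|_\sharp^2\le\|Z\|_F^2+C(g_0^2+\|G\|^2+\tau^2).\tag{A.17}$$
Hence $\delta_+(K)\le n_c+Cd\le Crd$, and Theorem 4.1(a) proves part (a).

**Part (b).** Since $n_c\le3rd$, the claim is vacuous for bounded $r$ once $C$ is large. So assume $r\ge r_0$, a large absolute constant. It suffices to show that $\mathcal N_n$ meets the open cone
$$\mathcal O=\{H:\ H_{22}\succ0,\ \operatorname{tr}H<0\}.$$
Indeed, for $H\in\mathcal O$ the Schur complement shows that $A^*+\varepsilon H\succ0$ for small $\varepsilon>0$.

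Choose a unit vector $e=(0,e_\circ)$ with $e_\circ$ supported on the $11$ block and $\|e_\circ\|\le2/\sqrt r$. Put $a_*=(\log r)^{-1/2}$ and
$$K'=\Big\{h:\ H_{22}\succeq\frac{|h|}{rd}I,\quad\operatorname{tr}H\le-\frac{|h|}r,\quad|h|_\sharp\le a_*\langle e,h\rangle\Big\}.$$
This is a closed convex cone contained in $\mathcal O\cup\{0\}$, and $|h|_\sharp\le a_*|h|$ on it.

**Lemma A.3.** $n_c-Cd\log r\le\delta_-(K')\le Crd$.

*Proof.* The upper bound follows from $\delta_-(K')\le\delta_+(K)$. For the lower bound we construct a test vector. Put
$$Z'=Z-\frac{\operatorname{tr}Z}rP,\qquad h'=(0,Z'),\qquad\zeta=|h'|_\sharp+\frac{|h'|}{\sqrt r}+|\langle e,h'\rangle| .$$
The $11$ block of $Y-Z'$ is a multiple of the identity, so $\langle e,h'\rangle=\langle e,g\rangle$. With (A.16), this gives $\mathbb E\zeta^2\le Cd$. Since $Z'$ is traceless and orthogonal to $U$,
$$2\langle g,h'\rangle-|h'|^2=2\operatorname{tr}(ZZ')-\|Z'\|_F^2=\|Z\|_F^2-(\operatorname{tr}Z)^2/r .$$
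The expectation of this quantity is $n_c+O(d)$.

Let $e'\in\mathcal E$ correspond to the matrix $(I-P)/d-2P/r$. This matrix has trace at most $-1$, and $|e'|\le4$. Define
$$h=h'+\frac{2\zeta}{a_*}\,e+\frac{2\zeta}{\sqrt r}\,e' .$$
For $r\ge r_0$ we have
$$|h|\le2\sqrt r\,\zeta,\qquad H_{22}\succeq\frac{2\zeta}{\sqrt r\,d}I,\qquad\operatorname{tr}H\le-\frac{2\zeta}{\sqrt r},\qquad|h|_\sharp\le\tfrac32\zeta\le a_*\langle e,h\rangle .$$
So $h\in K'$. Replacing $h'$ by $h$ changes $2\langle g,\cdot\rangle-|\cdot|^2$ by
$$\frac{4\zeta}{\sqrt r}\langle g-h',e'\rangle-|h-h'|^2 .$$
The first term has expectation $O(d)$, because $|h'|\le\sqrt r\,\zeta$. The second has expectation $O(d\log r)$. As $\mathbb E|h|_\sharp^2\le Cd$, the lemma follows. $\square$

If $r\ge d^{1/20}$, apply Theorem 4.1(b) to $K'$ with $\sigma\equiv0$. Then $\log W\le C\log r$, all error terms are $O(d\log r)$, and part (b) follows.

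For smaller $r$ we first obtain an approximate solution, and then pass to an exact one by duality. Write $x_k=(p_k,q_k)\in\mathbb R^r\times\mathbb R^{d-r}$. Since $|p_k|^2/d$ has a beta law, for $r\ge49$
$$\mathbb E|p_k|^{-48}=\prod_{i=1}^{24}\frac{d-2i}{d(r-2i)}\le1.\tag{A.18}$$

**Lemma A.4.** *Let $r_0\le r\le d^{1/20}$ and $n\le3rd$. With probability at least $1-C/d$, every matrix $T=\sum_{k\le n}\lambda_kx_kx_k^T$ with $T_{21}=0$ satisfies*
$$\nu:=\Big(\sum_k\lambda_k^2|p_k|^2\Big)^{1/2}\le r^4d^{-3/2}\|T\|_* .$$

*Proof.* Padding $\lambda$ with zeros, we may take $n=3rd$. Let $\ell=\lfloor d/r\rfloor$ and $\Theta_{jk}=(x_j\cdot x_k)^2/d^2$. With probability at least $1-C/d$ the following hold.

1. $\|\sum_kx_kx_k^T\|\le Cn$, and hence $\sum_k|p_k|^2\le Cnr$.
2. Any $\ell$ of the vectors $q_k$ form a matrix with least singular value at least $\sqrt d/4$.
3. $\min_k|p_k|\ge d^{-1/4}$.
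4. $\|\Theta-I-\mathbf 1\mathbf 1^T/d\|\le C\sqrt{r/d}$.

Items 1 and 2 follow from the usual singular value bounds for Gaussian matrices. The factors normalizing the inputs all lie in $[\frac12,2]$, except with probability $Ce^{-cd}$. In item 2 each subset fails with probability at most $e^{-cd}$, and there are at most $(Cr^2)^{d/r}$ subsets, so the union bound works for $r\ge r_0$. Item 3 follows from (A.18).

Item 4 follows from [21, Lemma 2.1]. That lemma gives
$$\|\Theta-\mathbb E\Theta\|\le C\big(1/d+\sqrt n/d+n/d^2\big)$$
with probability at least $1-n^{-1}-2e^{-cn}$, where $\mathbb E\Theta=(1-1/d)I+\mathbf 1\mathbf 1^T/d$.

We have $d^2(\Theta\lambda)_j=x_j^TTx_j$ and $\mathbf 1^T\lambda=\operatorname{tr}T/d$. By item 1, $\sum_j|x_j^TTx_j|\le Cn\|T\|_*$. Items 4 and 3 then give
$$\|\lambda\|_1\le\frac{Cr}d\|T\|_*+Cr\|\lambda\|_2\le\frac{Cr}d\|T\|_*+Crd^{1/4}\nu.\tag{A.19}$$

Let $S$ index the $\ell$ largest values of $|\lambda_k|$. Define $\nu_S$ and $\nu_{S^c}$ by restricting the sum in $\nu$. Outside $S$ we have $|\lambda_k|\le\|\lambda\|_1/\ell$, so $\nu_{S^c}\le Cr^2\|\lambda\|_1/\sqrt d$. Since $T_{21}=0$,
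$$\frac{\sqrt d}4\,\nu_S\le\Big\|\sum_{k\in S}\lambda_kq_kp_k^T\Big\|_F=\Big\|\sum_{k\notin S}\lambda_kq_kp_k^T\Big\|_F\le C\sqrt n\,\nu_{S^c}.$$
Thus $\nu\le Cr^{5/2}\|\lambda\|_1/\sqrt d$. Inserting (A.19),
$$\nu\le Cr^{7/2}d^{-3/2}\|T\|_*+Cr^{7/2}d^{-1/4}\nu .$$
The last coefficient is at most $\frac12$, because $r\le d^{1/20}$ and $d$ is large. The claim follows for $r\ge r_0$. $\square$

Now let $r_0\le r<d^{1/20}$. Apply Theorem 4.1(b) to $K'$ with $\sigma(x_k)^2=d\,r^{-12}|p_k|^2$. By (A.18), $W\le2+r^{12}$, so the error terms are again $O(d\log r)$. For $n\le n_c-Cd\log r$ we obtain, with probability $1-C/d$, a unit vector $h\in K'$ with
$$\sum_k\frac{(x_k^THx_k)^2}{|p_k|^2}\le Cd\,r^{-11}.\tag{A.20}$$

Assume also the event of Lemma A.4, and suppose that $\mathcal O\cap\mathcal N_n$ is empty. By separation, some nonzero $T=\sum_k\lambda_kx_kx_k^T$ has nonnegative trace inner product with every matrix in $\mathcal O$. The linear map sending a symmetric matrix to its $22$ block and its trace is onto. Therefore
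$$T=\begin{pmatrix}0&0\\0&V\end{pmatrix}-bI\qquad\text{with }V\succeq0,\ b\ge0 .$$
In particular $T_{21}=0$. We now use, in order, $h\in K'$, the Cauchy–Schwarz inequality with (A.20), and Lemma A.4:
$$\frac{\|T\|_*}{rd}\le\frac{\operatorname{tr}V+bd}{rd}\le\operatorname{tr}(TH)\le C\nu\sqrt d\,r^{-11/2}\le\frac{C\|T\|_*}{r^{3/2}d}.$$
This is impossible for $r\ge r_0$. Hence $\mathcal N_n$ meets $\mathcal O$, which completes the proof of Theorem 3.1. $\square$

### A.5 Proofs of the corollaries

*Proof of Corollary 3.2.* Let $\widetilde K$ be the closed cone of symmetric matrices with at most $r$ negative eigenvalues. It contains $A-A^*$ whenever $A\succeq0$ and $\operatorname{rank}A^*\le r$.

Both norms in (4) depend only on the spectrum of $H$. By von Neumann's trace inequality, the maximum over $\widetilde K$ is attained at a matrix $H$ that is diagonal in the eigenbasis of $G$, with eigenvalues in the same order. This $H$ is positive semidefinite on the span of the top $d-r$ eigenvectors of $G$.

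Inequality (A.17) is deterministic and holds for any $\tau$. Apply it with that span as the second block and $\tau=\lambda_{\max}(G)$. Then $\|Z\|_F^2\le r(\lambda_{\max}(G)-\lambda_{\min}(G))^2$. The difference of eigenvalues has mean at most $2\sqrt{2d}$ and variance at most $4$. Hence $\delta_+(\widetilde K)\le8rd+Cd$, and Theorem 4.1(a) applies. $\square$

*Proof of Corollary 5.1.* Convergence to a global minimizer is the statement of [1, Theorem 4.1]; we recall the standard strict-saddle argument. Uniqueness forces the inputs to span $\mathbb R^d$. The loss is then a coercive polynomial in the weight matrix $\mathbf W\in\mathbb R^{d\times m}$. By Łojasiewicz's theorem the flow converges to a critical point, at which $S\mathbf W=0$ with $S=\nabla E_n(A)$.

Suppose $E_n(A)>0$ there. Then $\operatorname{tr}(SA^*)=-2E_n(A)<0$, so $v^TSv<0$ for some $v$. Since $S\ne0$, we have $\operatorname{rank}\mathbf W<d\le m$, and there is a unit vector $b\in\ker\mathbf W$. The perturbation $\mathbf W+\varepsilon vb^T$ changes $A$ by $\varepsilon^2vv^T/m$, so the point is a strict saddle.

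For a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to unstable fixed points form a null set [22]. Apply this to the time-one map of the flow. For almost every initialization the limit has $E_n(A)=0$, and thus $A=A^*$.

For the second claim, let $A'$ be the interpolator from Theorem 3.1(b), and let $A_\lambda$ minimize the penalized loss. Comparing the two gives $\operatorname{tr}A_\lambda\le\operatorname{tr}A'<\operatorname{tr}A^*$ for every $\lambda>0$. $\square$
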